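# Turbo Decoding as a Projection of the MPM Solution: Orders up to $N^\delta$ for Random Interleavers at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Ikeda, Tanaka, and Amari evaluated the difference between turbo decoding and MPM (maximum posterior marginal) decoding to second order in the parity terms, which they assumed to be small. We evaluate it to order $N^\delta$, where $N$ is the information length, with no smallness assumption. The code consists of two copies of a fixed linear finite-state encoder and a uniformly random interleaver, and the channel is binary symmetric. For almost every noise level there is a $\delta>0$ with the following property. Let $D\to\infty$ with $D\le N^\delta$, and take the limit of large length followed by many iterations. Then the turbo output agrees in mean square with both the orthogonal projection and the $m$-projection of the MPM solution onto the estimators of order $D$. These estimators may depend arbitrarily on the interleaver and on the received systematic word. The decoding error is therefore the part of the MPM solution that lies beyond order $N^\delta$. An example with block constituents shows that this part can have mean square at least $1/3$.

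**Key words:** turbo code; MPM decoding; $m$-projection; low-degree polynomial.

## 1. Introduction

A turbo decoder [2] only approximates the posterior means of the information bits. Ikeda, Tanaka, and Amari [1, Theorem 6] (see also Ref. 3) approximated its error by a curvature term of second order in the parity factors. They did not estimate the remainder, and the parity factors of an actual code are not small. This leaves open what the higher orders contribute.

The loop calculus [4, 5] and later work [6] give exact expressions for the error of belief propagation, but do not evaluate them for long turbo codes. The generalized area theorem [7] gives conditions under which the error vanishes asymptotically.

The closest results come from the study of low-degree estimators [8]. For spiked matrices in Gaussian noise, message passing has the least squared error among polynomials of constant degree [9]. This has been extended to growing degree [10] and, under a stability condition, to every sublinear degree [11]. For broadcasting on a tree below the Kesten–Stigum bound, Huang and Mossel [12], extending Ref. 13, proved that polynomials of degree up to a power of the number of leaves have vanishing correlation with the root. Neither setting covers a code. Its graph has loops, is known to the decoder, and carries observations everywhere.

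In this paper we treat randomly interleaved turbo codes on the binary symmetric channel (BSC). Let $\Pi_D$ be the orthogonal projection onto the polynomials of degree $D$ in the received parity symbols, with coefficients depending arbitrarily on the interleaver and the received systematic word. Our main result, Theorem 4, shows that at almost every noise level the output $\eta^t$ of $t$ decoding steps satisfies

$$\eta^{\rm MPM}-\eta^t=(I-\Pi_D)\,\eta^{\rm MPM}+o(1),\qquad 1\ll D\le N^\delta .$$

The remainder vanishes in mean square as $N\to\infty$ and then $t\to\infty$. The theorem also covers projection in the natural parameter and every nonnegative convex loss. It follows from an exact independence statement, Theorem 3.

Doubling the degree over a bounded number of tree levels is an idea from Refs. 12 and 13. Our stability notion is akin to robust reconstruction [14], and the duality between polynomials and bounded indistinguishability is known from Ref. 15. The new step is a doubling argument that maintains exact conditional independence by revealing a small amount of information.

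## 2. Geometry of the Decoding Error

### 2.1. Turbo codes and MPM decoding

Bits are written as $\pm1$, or as elements of $\mathbb F_2$ when we speak of linear forms. Fix an encoder

$$s_{l+1}=As_l+Bu_l,\qquad y_l=Cs_l+Fu_l,\qquad s_1=0,\quad l=1,\dots,n,$$

with states $s_l\in\mathbb F_2^m$ and inputs $u_l\in\mathbb F_2^k$. We call step $l$ a *section*, and we do not terminate the trellis. This covers recursive and nonrecursive convolutional encoders, as well as block encoders ($m=0$).

After discarding unreachable states, $[B,AB,\dots,A^{m-1}B]$ has rank $m$. Hence any state leads to any other in exactly $m$ steps. Also, for a row vector $\lambda$,

$$\lambda A^r\ne0\ \Longrightarrow\ \text{any $m$ consecutive exponents $l\le r$ include one with }\lambda A^lB\neq0. \tag{1}$$

The information word $x$ is uniform and has length $N=kn$. One copy of the encoder reads $x$, and a second reads $x$ permuted by a uniform permutation $\pi$. The word $(x,y_1,y_2)$ is received as $(\tilde x,\tilde y_1,\tilde y_2)$ through a BSC with error rate $p=(1-\tanh\beta)/2$, $\beta>0$. The posterior is proportional to $\exp(c_0+c_1+c_2)$, where $c_0=\beta\tilde x\cdot x$ and $c_r=\beta\tilde y_r\cdot y_r(x)$. Its mean is $\eta^{\rm MPM}$.

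Turbo decoding starts from $\xi^0=0$ and uses $r=1,2$ alternately. At step $t$ it computes the mean $\eta^t$ of the distribution proportional to $\exp(c_0+c_r+\xi^{t-1}\cdot x)$, and defines $\xi^t$ by

$$\eta_i^t=\tanh(\beta\tilde x_i+\xi_i^{t-1}+\xi_i^t).$$

### 2.2. Estimators of order $D$

Let $i$ be a uniform index. An *estimator* $f$ assigns to each pair $(\pi,i)$ a real function of the received word. We put $\|f\|^2=\mathbb Ef^2$, averaging over $\pi$, $i$, $x$, and the noise. We regard $\eta^{\rm MPM}$ and $\eta^t$ as estimators by taking their $i$th components.

**[Definition 1]** $\mathcal P_D$ is the space of estimators that, for each $(\pi,i)$, are sums of terms $h(\tilde x)\prod_{j\in S}\tilde y_j$. Here $h$ is arbitrary and $S$ is a set of at most $D$ parity positions.

There are two natural projections. The first is the orthogonal projection $\Pi_D$ onto $\mathcal P_D$. The second is the $m$-projection of the posterior marginal onto the $e$-flat family $\{e^{x_if}/(2\cosh f):f\in\mathcal P_D\}$. Its natural parameter $\theta^D$ minimizes $\mathcal L(f)=\mathbb E\ln(1+e^{-2x_if})$. The minimum is attained because all posterior probabilities are positive. For $f\in\mathcal P_D$, the two Pythagorean theorems [16] and Pinsker's inequality give

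$$\|x_i-f\|^2-\|x_i-\Pi_D\eta^{\rm MPM}\|^2=\|f-\Pi_D\eta^{\rm MPM}\|^2, \tag{2}$$

$$\mathcal L(f)-\mathcal L(\theta^D)\ge\tfrac12\|\tanh f-\tanh\theta^D\|^2. \tag{3}$$

This notion of order extends that of Ref. 1. Fix $N$ and replace $c_1,c_2$ by $vc_1,vc_2$. Near $v=0$, the MPM solution and the stationary point of turbo decoding are analytic in $v\tilde y$. The Taylor polynomial of order $D$ of their difference $e$ therefore belongs to $\mathcal P_D$, and it equals $\Pi_De+O(v^{D+1})$. In these terms, Theorem 6 of Ref. 1 evaluates $\Pi_2e$ as $v\to0$. We work at $v=1$.

### 2.3. Preliminaries on channels

A *channel* is a symmetric binary-input channel with uniform input. Channels converge when the laws of their log-likelihood ratios (LLRs) converge weakly on the extended line. Write $b\succeq a$ if $a$ is a degraded version of $b$, and $I(b)$ for the mutual information in nats. The order is closed under limits, monotone sequences converge, and $I$ is continuous [17, Chapter 4].

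Let $b\succeq a$, with the output $Y_a$ generated from $Y_b$. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[x|Y_b]-\mathbb E[x|Y_a]\big)^2\le2\big(I(b)-I(a)\big). \tag{4}$$

Moreover, $I(x;Y_b|Y_a)$ is concave and symmetric in the law of $x$. So for every input law,

$$I(x;Y_b|Y_a)\le I(b)-I(a). \tag{5}$$

For a nonnegative $2\times2$ matrix $M$, consider the laws of a pair of bits obtained by rescaling its rows and columns by positive numbers. Let $\tau(M)$ be the supremum of their absolute correlations, with $\tau=0$ if $M=0$ or either bit is constant. For positive $M$,

$$\tau(M)=\frac{|\det M|}{(\sqrt{M_{11}M_{22}}+\sqrt{M_{12}M_{21}})^2}. \tag{6}$$

Correlations multiply along a binary Markov chain, so $\tau(MM')\le\tau(M)\tau(M')$.

If $(x,x')$ has one of these laws and $x-x'-Y$ is a Markov chain, then (cf. Ref. 18)

$$I(x;Y)\le\tau(M)^2I(x';Y). \tag{7}$$

Indeed, write $\mathbb E[x|x']=cx'+c'$, and let $H(\eta)$ be the entropy of a bit with mean $\eta$. We have $H''=-1/(1-\eta^2)$ and $c^2(1-\eta^2)\le\tau^2(1-(c\eta+c')^2)$. Thus $\tau^2H(\eta)-H(c\eta+c')$ is concave, and Jensen's inequality gives (7).

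### 2.4. Windows and density evolution

A *window* of radius $w\ge1$ consists of $2w+1$ sections, started from the zero state with uniform inputs. A uniformly chosen input of the central section is the *parent*, and all other inputs are *children*. The *data* of the window are the position of the parent, the final state, the received parity symbols, and the received systematic symbols of the children.

A *tree* is built from a root bit $x_0$ level by level, by making every current leaf the parent of a new window. The radius may vary with the level.

Let $T_wb$ be the channel from the parent to the data together with independent outputs of $b$ at the children. It is monotone in $b$. Revealing the two end states of a central subwindow shows that $T_wb\succeq T_{w+1}b$, so $Tb=\lim_wT_wb$ exists. Let $a_0$ be the useless channel and $a_{t+1}=Ta_t$. This sequence increases to a limit $a$.

Index the children by their offsets $j\ne0$ from the parent. Let $M_j$ be the posterior matrix of the parent and child $j$, omitting the output of $b$ at $j$. Put $M_j=0$ if $j$ lies outside the window. By linearity, changing the transmitted bits only permutes rows and columns, consistently along a tree. We therefore take all transmitted bits to be $+1$ when discussing the laws of these matrices.

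**[Lemma 1]** Let $b$ be a channel that is not perfect, let $b_\nu\to b$, and let $w_\nu\to\infty$. Then $T_{w_\nu}b_\nu\to Tb$, and $Tb$ has an almost surely finite LLR. Each $M_j$ converges in law to an almost surely positive matrix. Both limits depend continuously on $b$. For some $C_0$ and $\rho<1$, and all large $\nu$, we have $\mathbb E\tau(M_j)^2\le C_0\rho^{|j|}$ for all $j$.

(Proof) Choose $R$ so that $b$ gives positive probability to $|{\rm LLR}|<R$. On each side of the central section, cut the window into blocks of $\max(m,1)$ sections. Call a block *good* if all outputs of $b_\nu$ in it have $|{\rm LLR}|<R$. Blocks are good independently, with probability bounded away from zero for large $\nu$.

The transfer matrix between the end states of a good block has all entries within a constant factor of one another. The posterior chain of states therefore satisfies a Doeblin condition across the block, whatever the weights outside it. So the influence across $g$ good blocks is at most $\rho_0^g$ in total variation, for some $\rho_0<1$.

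The squared correlation of two bits is the product of their two regression slopes. Hence $\tau(M_j)^2\le\rho_0^g$ if $g$ good blocks separate the parent from $j$. Averaging gives the last assertion.

Likewise, the posteriors in question are approximated in probability, uniformly for large $\nu$, by those computed from a large fixed number of central sections with free end states. These are continuous functions of the LLRs. This proves convergence and continuity.

Finally, a flip of the parent or of child $j$ can be compensated inside the first good block following both, so that the state after that block is unchanged. This is a translation of the inputs. It changes the relevant weights by a factor bounded in terms of the distance to the block. The parent's LLR and the ratios of the entries of $M_j$ are therefore tight. ∎

It follows that every $a_t$ has a finite LLR. Also, either $a$ is perfect, or $a=Ta$ and $a$ has a finite LLR.

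Let $\eta^\infty$ be the posterior mean of a uniform bit given one output of the BSC and two outputs of $a$. The next lemma is the usual density evolution [17], for a decoder that uses the whole trellis.

**[Lemma 2]** Fix $t\ge1$. As $N\to\infty$, the pair $(x_i,\eta_i^t)$ converges in law to a uniform bit and its posterior mean given outputs of the BSC, $a_{t-1}$, and $a_t$. For each $\alpha>0$ and all large $N$, there is an estimator $g\in[-1,1]$ that uses a bounded number of received symbols and satisfies $\|\eta^t-g\|\le\alpha$.

(Proof) Take all bits to be $+1$. We show by induction that $2\xi_i^t$ has the LLR law of $a_t$ in the limit. We also show that it is approximated in probability by functions of the received symbols in bounded trees rooted at $i$.

Take a window of radius $w$ around $i$ in the encoder used at step $t$, and apply the hypothesis to its children. With probability tending to one, their trees use disjoint sets of symbols, none belonging to the window's data. The incoming messages are thus asymptotically independent outputs of $a_{t-1}$.

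By the Doeblin bound, imposing either free or true end states changes the outgoing message by an amount that vanishes as $w\to\infty$. Free states give the local approximation. True states give the law $T_wa_{t-1}$, which tends to $a_t$.

The trees for $\xi_i^t$ and $\xi_i^{t-1}$ start in different encoders, so they too are asymptotically disjoint. ∎

## 3. Properties of the Decoding Error

### 3.1. Stability of the limiting channel

For $b\succeq a$, put $d(b)=I(b)-I(a)$, and let $\mathcal N_\varepsilon=\{b\succeq a:d(b)\le\varepsilon\}$. By (4), these sets shrink to $a$ as $\varepsilon\to0$.

Consider a tree of depth $L$ and radius $w$, with outputs of $b$ at the leaves. For a leaf $v=(j_1,\dots,j_L)$, the posterior of $(x_0,x_v)$ without the output at $v$ is proportional to $M_v=M_{j_1}\cdots M_{j_L}$. The factors are independent, and the $l$th is formed with the channel $T_w^{L-l}b$. Put $\Theta_L^w(b)=\sum_v\mathbb E\tau(M_v)^2$. Then

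$$\Theta^w_{L+L'}(b)\le\Theta_L^w(T_w^{L'}b)\,\Theta_{L'}^w(b). \tag{8}$$

For $b\succeq a$, let $b_s$ be the channel that gives $Y_a$ and, with probability $s$, also $Y_b$. The derivative of $I(T_w^Lb_s)$ in $s$ is the sum, over the leaves $v$, of the information that $Y_b$ at $v$ gives on $x_0$ conditionally on all other observations. Applying (7) and then (5), we obtain

$$I(T_w^Lb)-I(T_w^La)\le d(b)\int_0^1\Theta_L^w(b_s)\,ds. \tag{9}$$

**[Definition 2]** The value $\beta$ is *stable* if $a$ is perfect, or if there is an $\varepsilon_0>0$ with the following property. For every $\alpha>0$ there are $L,w$ such that

$$d(T_w^Lb)\le\alpha,\qquad\Theta_L^w(b)\le\alpha\qquad\text{for all }b\in\mathcal N_{\varepsilon_0}. \tag{10}$$

**[Theorem 1]** Almost every $\beta>0$ is stable.

(Proof) *Step 1: covariances are summable.* Put $\zeta=\tanh\beta$. In a tree of depth $t$ and radius $w$, let $q(\zeta)=\mathbb E(\mathbb E[x_0|\text{data}])^2$. If each use of the BSC is given its own parameter, $q$ is nondecreasing in each parameter.

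Consider the systematic symbol of a bit $v$. Let $c$ be the covariance of $x_0,x_v$ and $\eta$ the mean of $x_v$, given the other data. The symbol adds $\mathbb E[\zeta^2c^2/(1-\zeta^2\eta^2)]$ to $q$, so the corresponding partial derivative is at least $2\zeta\mathbb Ec^2$. Once the symbol is seen, the covariance becomes $c(1-\zeta^2)/(1\pm\zeta\eta)^2$, which is at most $2|c|/(1-\zeta)$ in absolute value. Hence

$$\int_0^1\zeta(1-\zeta)^2\sum_{v\ne0}\mathbb E\,{\rm Cov}(x_0,x_v|\text{data})^2\,d\zeta\le2\int_0^1q'(\zeta)\,d\zeta\le2 .$$

Let $w\to\infty$ and then $t\to\infty$. By Fatou's lemma and Lemma 1, for almost every $\beta$ at which $a$ is not perfect,

$$\sum_L\chi_L<\infty,\qquad\chi_L=\sum_{j_1,\dots,j_L}\mathbb E\,{\rm Cov}(M_{j_1}\cdots M_{j_L}M_*)^2 .$$

Here the $M_{j_l}$ are independent limit matrices for $b=a$, and $M_*$ is the diagonal likelihood matrix of an independent output of $a$. The covariance is that of the normalized matrix, namely four times its determinant. Fix such a $\beta$.

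*Step 2: from covariances to $\tau$.* Define $\Theta_L=\sum\mathbb E\tau(M_{j_1}\cdots M_{j_L})^2$ with the same matrices. It is finite by Lemma 1. Call a matrix *tame* if its entries are within a factor $R$ of one another. Choose $R$ so large that

$$\sum_j\mathbb E[\tau(M_j)^2;\ M_j\text{ not tame}]\le\tfrac14,$$

and so that the diagonal entries of $M_*$ are within a factor $R$ with probability at least $1/2$.

If the first and last factors are tame, the entries of $M_{j_1}\cdots M_{j_L}$ are within a factor $R^2$. When $M_*$ also satisfies its bound, (6) shows that $\tau$ is at most a constant times the absolute covariance. If an end factor is not tame, we split it off by submultiplicativity. Therefore

$$\Theta_L\le C_R\,\chi_L+\tfrac12\Theta_{L-1}\qquad(L\ge2),$$

and $\Theta_L\to0$.

*Step 3: contraction.* Fix $L$ with $\Theta_L<1/2$. By Lemma 1 and dominated convergence, there is an $\varepsilon_0>0$ such that $\Theta_L^w\le1/2$ on $\mathcal N_{\varepsilon_0}$ for all large $w$. On this set, (9) gives

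$$d(T_w^Lb)\le d(T_w^La)+\tfrac12d(b).$$

We have $T_w^Lb\succeq T^La=a$, and $d(T_w^La)\to0$ as $w\to\infty$. Choose $w$ with $d(T_w^La)\le\min(\varepsilon_0/2,\alpha/4)$. Then $T_w^L$ preserves $\mathcal N_{\varepsilon_0}$, and $d(T_w^{jL}b)\le\alpha/2+2^{-j}\varepsilon_0$. By (8), $\Theta^w_{jL}(b)\le2^{-j}$. A large $j$ gives (10). ∎

### 3.2. Exact independence on trees

**[Definition 3]** A *$D$-shield* of a tree is a random variable $G$, jointly distributed with its bits and data, with two properties. It determines the data, and given $G$, the root is independent of every set of at most $D$ leaves. The shield has *excess at most $\varepsilon$* if the channel $x_0\to G$ is symmetric and belongs to $\mathcal N_\varepsilon$.

We first show how to remove small correlations with single bits.

**[Lemma 3]** Let $x_0$ and $(x_v)$ be bits on a finite probability space, and let $\mathcal F$ be a $\sigma$-field that determines $x_0$. Suppose that, given $\mathcal F$, the $x_v$ form independent groups of size at most $K$, each with covariance matrix at least $\kappa I$, where $\kappa>0$. Put $\Delta_v={\rm Cov}(x_0,x_v)$, and let $|\Delta|$ be the Euclidean norm.

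Then there is a randomized event $\Omega$ with $\mathbb P(\Omega)H(x_0)\le C_{K,\kappa}|\Delta|^{1/4}$. Conditionally on its complement, $x_0$ keeps its law and is independent of each single $x_v$.

(Proof) Put $X_c=\sum_vc_v(x_v-\mathbb E[x_v|\mathcal F])$. Conditional independence gives $\mathbb EX_c^2\ge\kappa|c|^2$ and $\mathbb EX_c^4\le48K^2|c|^4$. By Hölder's inequality, $\mathbb E|X_c|\ge\kappa'|c|$ with $\kappa'=\kappa^{3/2}/(7K)$.

The functional $X_c\mapsto c\cdot\Delta$ thus has norm at most $|\Delta|/\kappa'$ on a subspace of $L^1$. Extend it by the Hahn–Banach theorem, and subtract from the representing function its conditional mean. This gives a function $\phi$ with

$$\mathbb E[\phi|\mathcal F]=0,\qquad\mathbb E[\phi x_v]=\Delta_v,\qquad|\phi|\le\gamma^2,\quad\text{where }\gamma=(2|\Delta|/\kappa')^{1/2}.$$

Let $\eta=\mathbb Ex_0$. If $1-|\eta|\le2\gamma$, take $\Omega$ to be the sure event. In this case $H(x_0)\le\sqrt{1-\eta^2}\le2\sqrt\gamma$.

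Otherwise $\gamma<1/2$. Let $\Omega$ occur with conditional probability

$$r=\gamma+(1-\gamma)\frac{\phi}{x_0-\eta}\in[0,2\gamma].$$

Then $\mathbb P(\Omega|x_0)=\gamma$, and

$$\mathbb E[(1-r)(x_0-\eta)x_v]=(1-\gamma)\big(\Delta_v-\mathbb E[\phi x_v]\big)=0.$$

Uncorrelated bits are independent, so the lemma follows. ∎

**[Theorem 2]** Let $\beta$ be stable and $a$ not perfect. There is a $Q\ge2$ with the following property. For each $\alpha>0$ and $j\ge0$, some tree with at most $C_\alpha Q^j$ bits has a $2^j$-shield of excess at most $\alpha$. Its radii are bounded independently of $j$.

(Proof) We find an $\varepsilon>0$ and, for each $\alpha$, a tree $\mathcal T_\alpha$ with the following doubling property:

> If $\mathcal T$ has a $D$-shield of excess at most $\varepsilon$, then attaching a copy of $\mathcal T$ to every leaf of $\mathcal T_\alpha$ gives a tree with a $(2D+1)$-shield of excess at most $\alpha$.

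This suffices. An output of $a$ is a $0$-shield of a single bit. Apply the property $j$ times with $\mathcal T_\varepsilon$ and once with $\mathcal T_\alpha$, and let $Q$ be the number of bits of $\mathcal T_\varepsilon$.

*Step 1: constants.* Choose $w_0\ge\max(3m,1)$ with $d(T_{w_0}a)\le\varepsilon_0/3$. Let $K$ be the number of children of a window of this radius. Since $a$ has a finite LLR, we can choose $R$ and $\varepsilon\le\varepsilon_0/(3K)$ so that

$$\mathbb P_b(|{\rm LLR}|\ge R)\le\varepsilon_0/(3K)\qquad(b\in\mathcal N_\varepsilon).$$

For a small $\alpha'$, take $L,w$ from (10) with $\alpha'$ in place of $\alpha$. Let $\mathcal T_\alpha$ have $L$ levels of radius $w$, followed by one *bottom* level of radius $w_0$.

*Step 2: a preliminary variable.* Generate the shields $G_v$ of the attached trees independently given their roots $x_v$, and let $b$ be their channel. Call a bottom window *bad* if the shield of one of its children has $|{\rm LLR}|\ge R$. Let $G'$ consist of the data of $\mathcal T_\alpha$, all the $G_v$, and all bits of the bad windows.

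Let $b'$ be the channel from the parent of a bottom window to the part of $G'$ belonging to that window. It is symmetric, and $b'\succeq T_{w_0}b\succeq a$. By (9) and $\tau\le1$,

$$d(b')\le d(T_{w_0}a)+K\varepsilon+\mathbb P(\text{bad})\ln2\le\varepsilon_0 .$$

Thus (10) gives $I(x_0;G')\le I(a)+\alpha'$.

If a leaf $v$ of $\mathcal T_\alpha$ has parent $u$, the Markov property gives $|{\rm Cov}(x_0,x_v|G')|\le|{\rm Cov}(x_0,x_u|G')|\le\tau(M_u)$. Therefore

$$\mathbb E\sum_v{\rm Cov}(x_0,x_v|G')^2\le K\alpha'. \tag{11}$$

*Step 3: removing the correlations.* The final state of a bottom window imposes linear relations on its inputs. By (1) and $w_0\ge3m$, any relation involving the parent involves at least three children.

In each window that is not bad, discard the children determined by the final state. Among the rest, keep one from each class of children whose pairwise sums are determined by it. Given the parent and the final state, the kept children are uniform and pairwise independent under the prior. Their posterior has density bounded below with respect to that prior, since all likelihood ratios in the window are bounded. Their conditional covariance matrix is therefore at least $\kappa I$, with $\kappa>0$ independent of $\alpha'$, $D$, and $\mathcal T$.

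Apply Lemma 3 to the kept children, conditionally on $G'$, with $\mathcal F$ generated by the nonleaf bits of $\mathcal T_\alpha$. (Taking the admissible $\phi$ of least Euclidean norm makes the choice measurable.) Let $G$ consist of $G'$, the indicator of $\Omega$, and, if $\Omega$ occurs, all bits of $\mathcal T_\alpha$.

Given $G'$, each leaf of $\mathcal T_\alpha$ is constant or equals a kept child up to sign. So given $G$, the root is independent of each single leaf of $\mathcal T_\alpha$. By (11) and Jensen's inequality,

$$I(x_0;G)-I(a)\le\alpha'+C_{K,\kappa}(K\alpha')^{1/8}.$$

This is at most $\alpha$ when $\alpha'$ is small.

*Step 4: doubling.* Let $S$ be a set of at most $2D+1$ leaves of the whole tree, and let $S_v$ be its part in the tree attached at $v$. Given $G$ and all bits of $\mathcal T_\alpha$, the vectors $x_{S_v}$ are independent, with laws $\mathbb P(\cdot\,|x_v,G_v)$.

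At most one $S_v$ has more than $D$ elements. For every other $v$, this law does not depend on $x_v$. The one remaining $x_v$ is independent of $x_0$ given $G$, and hence so is $x_S$.

*Step 5: symmetry.* Add an independent uniform word $x'$ to the bits of the tree, keeping the same noise. Perform the construction for $x+x'$, and output $(x',G)$. By linearity this determines the original data. It is a shield with the same mutual information, and its channel is symmetric and dominates $a$. ∎

### 3.3. Exact independence in the code

**[Theorem 3]** Let $\beta$ be stable. There is a $\delta>0$ and, for each large $N$, a random variable $V$ jointly distributed with the code and the transmission, such that:

1. $V$ determines $\pi$, $i$, and $\tilde x$.
2. Given $V$, the bit $x_i$ is independent of every set of at most $N^\delta$ received parity symbols.
3. $\mathbb E[x_i|V]$ converges in law to $\eta^\infty$ as $N\to\infty$.

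(Proof) If $a$ is perfect, let $V$ reveal everything. Otherwise fix $0<\delta<\frac1{10}\log_Q2$ and $\alpha>0$. Theorem 2, with $j=\lfloor\frac1{10}\log_QN\rfloor$, gives a tree with $O(N^{1/10})$ bits and a shield of order at least $N^\delta$.

*Step 1: embedding.* Grow two copies of this tree from the bit $i$, one starting in each encoder, and change encoder at each level. Each child has a *new place* in the other encoder. This is the center of its own window unless the child is a leaf. Count both places of the root as new.

Expose $\pi$ by drawing the new places independently and uniformly. Stop if one falls within $\sqrt N$ sections of an earlier one in the same encoder, or of an end of the trellis. The probability of stopping is $O(N^{-3/10})$. If we do not stop, the windows are disjoint and the tree bits are distinct. Let $J$ be the set of these bits.

Independently, let $\Gamma$ contain each index with probability $2p$. For $j\notin J$, realize the systematic channel by making $\tilde x_j$ a fair coin if $j\in\Gamma$, and $\tilde x_j=x_j$ otherwise.

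*Step 2: a property of $(\pi,\Gamma)$.* A *local form at time $l$* is a linear function of $(s_l,u_l)$, where $1\le l\le n+1$ and $u_{n+1}=0$. Sums of local forms at no more than $N^{1/5}$ times give $\exp O(N^{1/5}\ln N)$ linear forms in the inputs of an encoder.

Let $g_1,g_2$ be the coefficient vectors of such forms for the two encoders, both indexed by the information bits. With probability tending to one, every such pair has the following property:

(P) If $g_1+g_2$ has at most $N^{1/5}$ ones in $\Gamma$, then either both vectors or both complements have weight at most $2N^{2/5}$.

To see this, fix a pair of forms. If $g_1+g_2$ has weight above $N^{3/10}$, the hypothesis of (P) has probability at most $e^{-cN^{3/10}}$ over $\Gamma$. If $g_2$ and its complement both have weight at least $N^{2/5}$, then $\pi$ makes $g_2$ uniform on at least $2^{N^{2/5}}$ vectors. At most $(N+1)^{N^{3/10}}$ of them lie within distance $N^{3/10}$ of $g_1$. A union bound over the pairs proves (P).

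Let $\mathcal E$ be the event that the embedding succeeds and (P) holds. Fix $(\pi,i,\Gamma)$ in $\mathcal E$.

*Step 3: linear relations.* Let $Z$ consist of the bits $x_j$ with $j\notin J\cup\Gamma$ and the initial states of all windows. The *net state* of a window is its final state minus the response to its initial state.

Let $S$ be a possibly empty set of at most $N^\delta$ parity bits outside the windows, and let $y_S$ be their sum. Suppose that

$$y_S+(\text{a linear form in }Z)=\ell(x_J) \tag{12}$$

holds identically for a linear form $\ell$. We claim that $\ell$ is a linear function of the net states plus a sum of at most $|S|$ leaves, and that $\ell=0$ if $S$ is empty.

Collect the parity bits and the states in (12) by encoder, obtaining coefficient vectors $g_1,g_2$. Their sum vanishes on $\Gamma\setminus J$, so (P) applies. At a section $l$ that emits no bit of $S$, the coefficient of $u_l$ has the form

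$$\lambda A^{l'-l-1}B. \tag{13}$$

Here $l'$ is the first time after $l$ that carries a local form, and $\lambda$ depends only on $l'$. The coefficient is zero if there is no such time.

Suppose first that the complements of $g_1,g_2$ have small weight. Then (13) is the all-one row on some $m+1$ consecutive sections that carry no local form. This gives a $\lambda_*$ with $\lambda_*A^rB=(1,\dots,1)$ for $0\le r\le m$, and the rank condition implies $\lambda_*A=\lambda_*$. Thus $\lambda_*s_{n+1}$ is the sum of all information bits, in either encoder. Adding this form to both encoders preserves $g_1+g_2$ and complements both vectors. We may therefore assume that both have weight at most $2N^{2/5}$.

By (1), the coefficient (13) now vanishes whenever $l'-l>\sqrt N/3$, since otherwise the weight would be of order at least $\sqrt N$.

The form $\ell$ is the sum of the contributions of the windows and of the new places of the leaves. By (13), a window contributes a linear function of its net state. This contribution is zero if $S$ is empty, by the separation in Step 1. The new place of a leaf contributes only if a bit of $S$ is emitted in its section or in the following $\sqrt N/3$ sections. These intervals are disjoint for different leaves, which proves the claim.

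*Step 4: construction of $V$.* The claim for empty $S$ shows that $x_J$ is uniform and independent of $Z$. Let $W$ consist of $\pi,i,\Gamma,Z$, the coins, and the parity noise outside the windows.

Subtract from the received parity symbols and the final state of each window the response to its initial state. Given $W$, the bits $x_J$ and the resulting data then have the law of two trees with a common root and prescribed parent positions. Draw shields $G_1,G_2$ independently from their conditional laws given these trees. On $\mathcal E$, put $V=(W,G_1,G_2,\tilde x_i)$. Off $\mathcal E$, let $V$ reveal everything.

The variable $V$ determines $\tilde x$ and all received parity symbols in the windows. For a set $S$ outside the windows, either $y_S$ is uniform and independent of $(Z,x_J)$, or a relation (12) holds. So

$$\mathbb E\Big[\prod_{j\in S}\tilde y_j\,\Big|\,V,x_J\Big]$$

is a function of $V$ times a product of at most $N^\delta$ leaves. The two trees are independent given $(V,x_i)$. The shield property therefore shows that $\mathbb E[\prod_{j\in S}\tilde y_j|V,x_i]$ does not depend on $x_i$. Applying this to all subsets of a given set proves assertion 2.

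Up to an event of probability $o(1)$, $\mathbb E[x_i|V]$ is the posterior mean given a BSC output and two outputs of a channel in $\mathcal N_\alpha$. By (5) and (4), the latter can be coupled with $\eta^\infty$ with mean square difference at most $4\alpha$. Since $\delta$ does not depend on $\alpha$, we may let $\alpha\to0$ slowly with $N$. This proves assertion 3. ∎

### 3.4. The turbo output as a projection of the MPM solution

We can now evaluate the decoding error.

**[Theorem 4]** Fix an encoder as in Section 2.1. For every stable $\beta$, and hence for almost every $\beta>0$, there is a $\delta>0$ such that the following hold for every sequence $D=D_N\le N^\delta$.

(a) Let $\Lambda:\{\pm1\}\times\mathbb R\to[0,\infty)$ be convex in its second argument, and put $R_\Lambda(\eta)=\inf_z\sum_{x=\pm1}\frac{1+x\eta}2\Lambda(x,z)$. Then

$$\liminf_{N\to\infty}\ \inf_{f\in\mathcal P_D}\mathbb E\Lambda(x_i,f)\ge\mathbb ER_\Lambda(\eta^\infty).$$

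(b) If $D\to\infty$, both projections of the MPM solution agree with the turbo output:

$$\lim_{t\to\infty}\limsup_{N\to\infty}\Big(\|\Pi_D\eta^{\rm MPM}-\eta^t\|+\|\tanh\theta^D-\eta^t\|\Big)=0 .$$

In particular, in the same sense,

$$\eta^{\rm MPM}-\eta^t=(I-\Pi_D)\,\eta^{\rm MPM}+o(1).$$

(c) Whether or not $D\to\infty$,

$$\lim_{t\to\infty}\limsup_{N\to\infty}\|\Pi_D(\eta^{\rm MPM}-\eta^t)\|=0 .$$

(Proof) By Theorem 3, $\mathbb E[f|V,x_i]=\mathbb E[f|V]$ for every $f\in\mathcal P_D$. Jensen's inequality gives

$$\mathbb E\Lambda(x_i,f)\ge\mathbb E\Lambda(x_i,\mathbb E[f|V])\ge\mathbb ER_\Lambda(\mathbb E[x_i|V]).$$

The function $R_\Lambda$ is finite, concave, and upper semicontinuous on $[-1,1]$, hence continuous. This proves (a).

For (b), fix $\alpha\in(0,1)$ and a large $t$. Take $g$ from Lemma 2, with $\|\eta^t-g\|$ sufficiently small and at most $\alpha$. Both $g$ and $f=\operatorname{artanh}((1-\alpha)g)$ use boundedly many symbols, so they belong to $\mathcal P_D$ for large $N$.

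We use Lemma 2, the convergence $a_t\to a$, and the inequality $1+(1-\alpha)z\ge(1-\alpha)(1+z)$. For large $N$ they give

$$\|x_i-g\|^2\le\mathbb E[1-(\eta^\infty)^2]+\alpha,\qquad\mathcal L(f)\le\mathbb EH(\eta^\infty)+\alpha-\ln(1-\alpha).$$

The expectations on the right are the lower bounds of (a) for the squared loss and the logarithmic loss. By (2) and (3), $g$ is close to $\Pi_D\eta^{\rm MPM}$ and $(1-\alpha)g$ is close to $\tanh\theta^D$, with errors that vanish with $\alpha$. This proves (b).

For (c), put $D'=\lfloor N^\delta\rfloor$. Then $\Pi_D(\eta^{\rm MPM}-\eta^t)=\Pi_D(\Pi_{D'}\eta^{\rm MPM}-\eta^t)$, and (b) applies to $D'$. ∎

### 3.5. A code with a large decoding error

The part beyond order $N^\delta$ need not be small.

**[Theorem 5]** There are an encoder with $m=0$, giving a code of rate $1/3$, and an interval of $\beta$ on which

$$\liminf_{N\to\infty}\|\eta^{\rm MPM}-\eta^t\|^2\ge\tfrac13\qquad\text{for every }t\ge1 .$$

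(Proof) In this proof entropies are in bits, and $h$ is the binary entropy function. Put $\sigma=10^{-5}$ and let $h(p)\in[\frac12+\sigma,\frac12+2\sigma]$, so that $0.11<p<0.12$. Let $b$ be the erasure channel that reveals its input with probability $\sigma$.

*Choice of the encoder.* Take a uniform $k\times k$ matrix $F$, with $k$ large, and consider one section $\tilde y=Fu+z$ at the smallest $p$. Let $Y$ consist of the received systematic symbols $\tilde u$, the position and value of the parent, and outputs of $b$ at the children.

We have $(2-\sigma)h(p)>1+\sigma$. By the law of large numbers, the conditional probability of $(u,z)$ given $Y$ is at most $2^{-(1+\sigma)k}$, outside an event of probability $o_k(1)$. Distinct pairs $(u,z)$ have equal images with probability at most $2^{-k}$ over $F$.

The leftover hash lemma [19] says that such a family maps a source with probabilities at most $2^{-k-r}$ to within $2^{-r/2}$ of uniform, in average total variation. Thus $(Y,\tilde y)$ is on average within $o_k(1)$ of the law in which $\tilde y$ is uniform and independent of $Y$.

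Also $\mathbb E_F\,0.7^{|Fu|}=0.85^k$ for $u\ne0$, where $|\cdot|$ is Hamming weight. By Markov's inequality we can fix an $F$ that has this near-independence property and satisfies

$$\sum_{|u|=r}0.7^{|Fu|}\le k^2\binom kr0.85^k\qquad(1\le r\le k). \tag{14}$$

Adding noise shows that near-independence holds throughout the interval.

*Turbo decoding.* For large $k$, near-independence shows that the posterior mean $\eta$ for $Tb$ satisfies $\mathbb E|\eta|\le\sigma$. A symmetric channel is a mixture of BSCs, so it is degraded from the erasure channel that reveals with probability $\mathbb E|\eta|$. Hence $b\succeq Tb$, and $b\succeq a_t$ for all $t$. Lemma 2 gives

$$\lim_N\|x_i-\eta^t\|^2\ge(1-\sigma)^2\,4p(1-p)>0.39 .$$

*MPM decoding.* Near-independence also gives $H(u|\tilde u,\tilde y)=k(2h(p)-1)+o(k)\le5\sigma k$. So $(\tilde x,\tilde y_1)$ determines a list of at most $2^{6\sigma N}$ words that contains $x$ with probability tending to one. Choose from this list the word whose second parity word is nearest to $\tilde y_2$.

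Consider a listed word at distance $\omega N\ge7\sigma N$ from $x$. The law of the interleaved difference is at most $N+1$ times the Bernoulli($\omega$) product law. Since $2\sqrt{p(1-p)}<0.7$, the Bhattacharyya bound and (14) show that this word is at least as near as $x$ with probability at most

$$(N+1)\big[(1-\omega)^k+k^2\,0.85^k\big]^{N/k}\le(N+1)2^{-7\sigma N},$$

provided $k$ is large. By a union bound, the chosen word has fewer than $7\sigma N$ errors with probability tending to one.

The posterior mean minimizes squared error, so $\|x_i-\eta^{\rm MPM}\|^2\le28\sigma+o(1)$. The theorem follows from the triangle inequality, because $(\sqrt{0.39}-\sqrt{28\sigma})^2>1/3$. ∎

For almost every $\beta$ in this interval, Theorem 4(c) shows that adding any correction of order at most $N^\delta$ to the turbo output leaves a mean square error of at least $1/3-o(1)$.

## 4. Conclusions

For randomly interleaved turbo codes on the BSC, at almost every noise level, we have identified the turbo output asymptotically with the projection of the MPM solution at every growing order up to $N^\delta$. This holds in both the expectation parameter and the natural parameter. The component of the error of order two, which Ref. 1 evaluates for weak parity terms, vanishes for long codes, and so does the entire component of order up to $N^\delta$. The error itself can remain of constant size.

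The results concern the iterates of the decoder, with the length tending to infinity first. They do not concern arbitrary stationary points of a finite code. We have not obtained a rate of convergence or removed the exceptional set of noise levels, and Theorem 5 uses block constituents. The exponent $\delta$ depends on the encoder and the noise level. Whether $N^\delta$ can be replaced by $o(N)$, as in the Gaussian model of Ref. 11, remains open.
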